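\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of the convergence rates of vector-valued local polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ noisy samples of a $\C^k$ function $f:\RR^d\to\RR^D$, local polynomial regression recovers the derivatives of order $m$ at a point with an error of order $n^{-\frac{k-m}{2k+d}}$.
This is a theorem of Stone for $D=1$ and of Aizenbud and Sober for general $D$.
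The usual proofs rest on a lower bound for the smallest eigenvalue of a random Gram matrix.
We give a short, self-contained proof that needs no such bound.
The least-squares error is small on average over the sample sites, so by symmetry it is small at each of them, and a fixed number of random sites determine a polynomial.
The target dimension enters only through the size of the $k$-th derivatives and the mean squared norm of the noise.
We also recover the logarithmic dependence on the failure probability for the median variant of the estimator.
\end{abstract}

\section{Introduction}

In non-parametric regression one observes noisy values of an unknown $\C^k$ function $f$ at $n$ random sites in $\RR^d$, and asks for $f$, or one of its derivatives, at a given point.
We take this point to be the origin.
In the usual multi-index notation, the quantity of interest is
\[
T(f)=L[f](0),\qquad L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha .
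\]
Local polynomial regression fits a polynomial of degree less than $k$ to the nearby observations and applies $T$ to the fit.

For real-valued $f$, Stone \cite{Stone} showed that the error is of order $n^{-\frac{k-m}{2k+d}}$ in probability and that this rate is optimal.
Ruppert and Wand \cite{RW} computed bias and variance expansions, and Liese and Steinke \cite{LS} treated more general designs.
Aizenbud and Sober \cite[Theorem 3.1]{AS} extended Stone's upper bound to $f:\RR^d\to\RR^D$, with large $D$ in mind.
Their theorem is the subject of this paper.

The proofs known to us all pass through the Gram matrix of the monomials at the rescaled sites.
One bounds its expectation from below, shows that the matrix concentrates around that expectation, deduces a bound on its inverse, and then carries the Taylor remainder and the noise through the inverse.
In \cite{AS} the bound on the inverse is quoted from \cite[Eq.~(2.9)]{Stone}.
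In the textbook account \cite[Section 1.6]{Tsybakov} it is an assumption, which is verified separately for equispaced sites.
Bounds of this kind for random sites appear in \cite{Gaiffas} and in the recent works \cite{Ching,TAS}.

Our proof does without this step. Let $p$ be the number of monomials of degree less than $k$, and let $q$ be the difference between the fitted polynomial and the Taylor polynomial. We use three facts.
\begin{enumerate}
\item \emph{Interpolation.} The values of $q$ at $p$ random sites control its coefficients.
\item \emph{Projection.} The average of $\|q\|^2$ over all the sites used in the fit has small expectation.
\item \emph{Symmetry.} The expectation of $\|q\|^2$ is the same at each of these sites.
\end{enumerate}
The third fact joins the first two.
The geometry of only $p$ sites matters, however large $n$ is, and all we need to know about it is that a non-zero polynomial vanishes on a null set.

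Each ingredient is known.
Almost sure solvability of interpolation at random nodes is classical; see \cite{DSV}.
The second fact is the standard fixed-design bound for least squares \cite[Theorem 11.1]{GKKW}.
Replacing one sample point by an average over all of them is the device behind leave-one-out bounds on prediction error \cite{FW,MVZ}.
Closest to our use of interpolation are Matsuda and Nakatsukasa \cite{MN}, who bound a least-squares error polynomial by its values at deterministic Chebyshev nodes, and Aronow and Lopatto \cite{AL}, who interpolate at sample sites lying in prescribed boxes in order to estimate a variance.
Our contribution is to combine the three facts so that the Gram matrix estimate is no longer needed; we have not seen this done elsewhere.
For completeness we also derive the second theorem of \cite{AS}.
There we follow their median argument (see also \cite{AMS,HS}) and claim no novelty.

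\section{Algorithm description}

Both algorithms are those of \cite{AS}.
Fix integers $k\ge1$ and $0\le m\le k$, and put $r=\frac{k-m}{2k+d}$.
Choose bandwidths $h_n>0$ with
\begin{equation}\label{eq:bandwidth}
n^{\frac{1}{2k+d}}\,h_n\longrightarrow\lambda\in(0,\infty).
\end{equation}
Given data $(x_i,y_i)\in\RR^d\times\RR^D$, $1\le i\le n$, let $I_n=\{i:\|x_i\|\le h_n\}$ and
\begin{equation}\label{eq:fit}
\pi^*\in\argmin_{\pi}\sum_{i\in I_n}\|y_i-\pi(x_i)\|^2 ,
\end{equation}
where $\pi$ ranges over the polynomial maps $\RR^d\to\RR^D$ of degree less than $k$.
Ties may be broken by any measurable rule.

\begin{algorithm}[H]
\caption{Local polynomial estimate}\label{alg:fit}
\begin{algorithmic}[1]
\State Solve the least-squares problem \eqref{eq:fit}.
\State\Return $\widehat T_n=L[\pi^*](0)$.
\end{algorithmic}
\end{algorithm}

The second algorithm takes two more inputs: a failure probability $\eps$, and a constant $C_*$ that is specified before Theorem \ref{thm:median}.

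\begin{algorithm}[H]
\caption{Median variant}\label{alg:median}
\begin{algorithmic}[1]
\State Set $\nu=\lceil 50\ln(1/\eps)\rceil$, $s=\lfloor n/\nu\rfloor$ and $\rho=C_*s^{-r}$.
\State Run Algorithm \ref{alg:fit} on $\nu$ disjoint blocks of $s$ observations each.
\State\Return the centre $\widetilde T_n$ of a closed ball of radius $2\rho$ containing a strict majority of the $\nu$ results, or $\widetilde T_n=0$ if there is no such ball.
\end{algorithmic}
\end{algorithm}

\section{Main Result}

We measure the noise $Z$ by a bound $\sigma^2$ on its mean squared norm, that is, on the trace of its covariance.
The hypothesis of \cite{AS} is $\|\cov(Z\mid X=x)\|_{op}\le\sqrt{c/D}$.
It implies ours with $\sigma^2=\sqrt{cD}$, so Theorem \ref{thm:main} below contains their Theorem 3.1.
For the noise models that motivate \cite{AS} (uniform on a ball or sphere of fixed radius, or Gaussian with bounded expected norm), $\sigma$ is bounded independently of $D$, and our bound is dimension-free.
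The operator norm hypothesis alone does not give a dimension-free bound; see Section \ref{sec:example}.

\subsection{Sampling assumptions and notations}\label{sec:assumptions}

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $B$ for the closed unit ball of $\RR^d$, and $|B|$ for its volume.

The observations are independent copies of a pair $(X,Y)$ in $\RR^d\times\RR^D$.
The regression function $f(x)=\EE(Y\mid X=x)$ is $\C^k$, and $Z=Y-f(X)$.
We assume that $X$ has a density $g$ and that, for some $h_0\in(0,1]$,
\[
0<a\le g(x)\le b,\qquad \EE(\|Z\|^2\mid X=x)\le\sigma^2\qquad\text{for }\|x\|\le h_0 .
\]
Let $f_k$ be the Taylor polynomial of $f$ at $0$ of degree $k-1$.
Taking norms in Taylor's formula
\[
f(x)-f_k(x)=\int_0^1k(1-t)^{k-1}\sum_{|\alpha|=k}\frac{x^\alpha}{\alpha!}\,\partial^\alpha f(tx)\,dt
\]
gives, for $\|x\|\le h_0$,
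\begin{equation}\label{eq:taylor}
\|f(x)-f_k(x)\|\le M\|x\|^k,\qquad\text{where }M=\max_{\|w\|\le h_0}\sum_{|\alpha|=k}\frac{\|\partial^\alpha f(w)\|}{\alpha!}.
\end{equation}

\subsection{The main theorems}

\begin{Theorem}\label{thm:main}
In the setting of Section \ref{sec:assumptions}, for every $\eps\in(0,1)$ there are a constant $C_\eps$ and a positive integer $n_\eps$ such that the output of Algorithm \ref{alg:fit} satisfies
\[
\Pr\Big(\|\widehat T_n-T(f)\|>C_\eps\,(M+\sigma)\,n^{-r}\Big)\le\eps\qquad\text{for all }n\ge n_\eps .
\]
Both $C_\eps$ and $n_\eps$ depend only on $\eps,d,k,m,L,a,b,h_0$ and the sequence $(h_n)$. In particular, they do not depend on $D$.
\end{Theorem}

To make the dependence on $\eps$ explicit, it is enough to use Theorem \ref{thm:main} at the single level $0.4$.
Put $C_*=C_{0.4}(M+\sigma)$ and $n_*=n_{0.4}$.

\begin{Theorem}\label{thm:median}
In the same setting, let $0<\eps\le 1/2$ and $n\ge52\,n_*\ln(1/\eps)$. The output of Algorithm \ref{alg:median} satisfies
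\[
\Pr\Big(\|\widetilde T_n-T(f)\|>3C_*\big(104\ln(1/\eps)\big)^r\,n^{-r}\Big)\le\eps .
\]
\end{Theorem}

This is Theorem 3.2 of \cite{AS}.
No range for $\eps$ is given there, but a number of blocks proportional to $\ln(1/\eps)$ presupposes that $\eps$ stays away from $1$.
Any constant below $1$ can replace $1/2$, at the cost of changing $52$ and $104$.
The deduction uses the following form of the median trick.

\begin{Lemma}\label{lem:median}
Let $T\in\RR^D$, and let $T_1,\dots,T_\nu$ be i.i.d.\ random vectors with $\Pr(\|T_j-T\|>\rho)\le0.4$.
With probability at least $1-e^{-\nu/50}$, some closed ball of radius $2\rho$ contains a strict majority of the $T_j$, and every such ball has its centre within $3\rho$ of $T$.
\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Take $n$ so large that $h=h_n\le h_0$, and let $p$ be the number of multi-indices with $|\alpha|<k$. Write
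\[
q(u)=(\pi^*-f_k)(hu)=\sum_{|\alpha|<k}q_\alpha u^\alpha ,
\]
and let $Q$ be the $p\times D$ matrix with rows $q_\alpha$. We shall show that $\|Q\|_F$ is of order $h^k$.

In Steps 1--3 we condition on the index set $I_n$, assume that it has $N\ge p$ elements, and number them $1,\dots,N$ in increasing order.
The pairs $(x_i,y_i)$, $i\le N$, are then i.i.d., with the law of $(X,Y)$ given $\|X\|\le h$.
In particular, each $u_i=x_i/h$ has a density that is at most $b/a$ times the uniform density on $B$.

\paragraph{Step 1: interpolation.}
Let $V$ be the $p\times p$ matrix with entries $u_i^\alpha$, where $i\le p$ and $|\alpha|<k$.
Its determinant is a non-zero polynomial in $(u_1,\dots,u_p)$, because the $p!$ terms of its expansion are distinct monomials.
So $V$ is invertible outside a Lebesgue null set.
We can therefore choose $K=K(\eps,d,k,b/a)$ such that the set $\{\|V^{-1}\|_{op}>K\}$ has uniform probability at most $(a/b)^p\eps/3$ in $B^p$.
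For our sites it then has probability at most $\eps/3$.
The rows of $VQ$ are $q(u_1),\dots,q(u_p)$, so with probability at least $1-\eps/3$,
\begin{equation}\label{eq:interp}
\|Q\|_F^2\le K^2\sum_{i=1}^p\|q(u_i)\|^2 .
\end{equation}
Invertibility of $V$ also shows that $\pi^*$ is almost surely unique.

\paragraph{Step 2: projection.}
Let $H$ be the orthogonal projection of $\RR^N$ onto the space of vectors $(P(x_i))_{i\le N}$, where $P$ is a real polynomial of degree less than $k$.
Then $H_{ii}\ge0$ and $\tr H\le p$.
Let $R$ and $W$ be the $N\times D$ matrices with rows $f(x_i)-f_k(x_i)$ and $z_i=y_i-f(x_i)$.
Least squares applies $H$ to each coordinate of the responses, and $H$ fixes the values of $f_k$.
Hence the $q(u_i)$ are the rows of $H(R+W)$.
Given the sites, $H$ and $R$ are fixed and the $z_i$ are independent and centred.
Since $\|HW\|_F^2=\sum_{i,j}H_{ij}\langle z_i,z_j\rangle$, we obtain from \eqref{eq:taylor}
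\begin{align*}
\EE\Big(\sum_{i=1}^N\|q(u_i)\|^2\,\Big|\,x_1,\dots,x_N\Big)
&=\|HR\|_F^2+\sum_{i=1}^NH_{ii}\,\EE(\|z_i\|^2\mid x_i)\\
&\le NM^2h^{2k}+p\sigma^2 .
\end{align*}

\paragraph{Step 3: symmetry.}
Now average over the sites as well.
The $N$ pairs are i.i.d., and permuting them does not change $q$.
So $\EE\|q(u_i)\|^2$ is the same for all $i$, and by Step 2 it is at most $M^2h^{2k}+p\sigma^2/N$.
Apply Markov's inequality at level $\eps/3$ to the sum in \eqref{eq:interp}.
By a union bound, with probability at least $1-2\eps/3$,
\begin{equation}\label{eq:Q}
\|Q\|_F^2\le\frac{3pK^2}{\eps}\Big(M^2h^{2k}+\frac{p\sigma^2}{N}\Big).
\end{equation}
No independence between $V$ and $q$ is needed here.

\paragraph{Conclusion.}
We remove the conditioning.
The count $N=|I_n|$ is binomial with mean $\mu\ge a|B|nh^d$.
By \eqref{eq:bandwidth}, $\mu\ge2\gamma h^{-2k}$ for large $n$, where $\gamma=a|B|\lambda^{2k+d}/4$.
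Chebyshev's inequality gives $\Pr(N<\mu/2)\le4/\mu\le 2h^{2k}/\gamma\to0$.
So for large $n$ we have $N\ge\gamma h^{-2k}\ge p$ with probability at least $1-\eps/3$.
Together with \eqref{eq:Q}, this shows that with probability at least $1-\eps$,
\[
\|Q\|_F\le K'(M+\sigma)h^k,\qquad K'=K\sqrt{3p(1+p/\gamma)/\eps}.
\]
Put $\ell=\sum_\alpha|c_\alpha|\,\alpha!$. If $m<k$, then $T(f)=T(f_k)$, and on this event
\[
\|\widehat T_n-T(f)\|=\Big\|\sum_{|\alpha|\le m}c_\alpha\,\alpha!\,h^{-|\alpha|}q_\alpha\Big\|\le\ell K'(M+\sigma)h^{k-m}.
\]
As $h^{k-m}\le(2\lambda)^{k-m}n^{-r}$ for large $n$, this is the required bound.
If $m=k$, then $r=0$, and the terms of $L$ of order $k$ add at most $\ell M$ to the error, so the bound holds in this case too. \qed

\subsection{Proofs of Lemma \ref{lem:median} and Theorem \ref{thm:median}}

\begin{proof}[Proof of Lemma \ref{lem:median}]
Call $j$ bad if $\|T_j-T\|>\rho$, and let $\theta\le0.4$ be the probability of this.
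A given set of $t\ge\nu/2$ indices is exactly the set of bad indices with probability
$\theta^t(1-\theta)^{\nu-t}\le(\theta(1-\theta))^{\nu/2}\le0.24^{\nu/2}$.
There are at most $2^\nu$ such sets, and $2^\nu\,0.24^{\nu/2}=0.96^{\nu/2}\le e^{-\nu/50}$.
Outside an event of at most this probability, a strict majority of the $T_j$ lie within $\rho$ of $T$, so the ball centred at $T$ qualifies.
Two strict majorities intersect. Hence every qualifying ball contains a point within $\rho$ of $T$, and its centre is within $3\rho$ of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:median}]
Since $\eps\le1/2$, we have $\nu\le52\ln(1/\eps)$.
Thus $s\ge n_*$ and $s\ge n/(2\nu)\ge n/(104\ln(1/\eps))$.
By Theorem \ref{thm:main}, the block estimates satisfy the hypothesis of Lemma \ref{lem:median} with $T=T(f)$ and $\rho=C_*s^{-r}$.
So $\|\widetilde T_n-T(f)\|\le3C_*s^{-r}$ with probability at least $1-e^{-\nu/50}\ge1-\eps$.
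\end{proof}

\section{An Example}\label{sec:example}

Under the hypothesis $\|\cov(Z\mid X=x)\|_{op}\le\sqrt{c/D}$, Theorem \ref{thm:main} carries the factor $\sigma=(cD)^{1/4}$.
No proof can remove it.
Let $f=0$, $k=1$, $T(f)=f(0)$ and $h_n=n^{-1/(2+d)}$.
Let $X$ be uniform on $B$, and let $Z$ be an independent centred Gaussian vector whose covariance is $\sqrt{c/D}$ times the identity.
Then $\widehat T_n$ is an average of $N$ noise vectors, and $N/n^{2r}\to1$ in probability. Therefore
\[
n^r\|\widehat T_n-T(f)\|\longrightarrow(cD)^{1/4}\sqrt{\chi^2_D/D}\qquad\text{in distribution as }n\to\infty,
\]
and $\chi^2_D/D\to1$ in probability as $D\to\infty$.

The factor is absent from the computation in \cite[Section 4.1]{AS} because the inequality $\sqrt{v^TA^{-1}v}\ge\|v\|/\|A\|_{op}^{1/2}$, for positive definite $A$, is used there without the exponent $1/2$.
Their theorem, whose constant may depend on the distribution, is correct as stated.
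A constant free of $D$ follows if the bound $\sqrt{c/D}$ is replaced by $c/D$, which is covered by the case $\sigma^2=c$ of Theorem \ref{thm:main}.

\end{document}
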